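\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{One Recursion for Two Moments: A Short Convergence Proof for MALT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MALT is a variant of Muon, due to Wu, Dong, Sun and Ma, that orthogonalizes the momentum between two diagonal preconditioners. Its convergence proof is dominated by a long estimate of these random preconditioners, and it treats the momentum by a second, separate argument. We show that one argument suffices. The momentum error and the excess of the root second moment over the gradient norm satisfy the same scalar recursion, which a two-line induction solves. This gives a short, self-contained proof of the MALT convergence theorem for losses with Lipschitz gradient, with the original parameters and constants. With retuned parameters, the same calculation lowers the dimension factor in the iteration complexity from $n^{7/2}$ to $n^2$.
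\end{abstract}

\section{Introduction}

Muon \cite{jordan} trains matrix parameters by moving along the polar factor of the momentum. To account for curvature at low cost, Wu, Dong, Sun and Ma \cite{malt} introduced MALT, which rescales rows and columns before and after this orthogonalization. Their main theorem is a stochastic non-convex guarantee of order $T^{-1/4}$. It holds for every second-moment parameter $\mu_2$ and does not assume bounded gradients.

The difficulty is that the preconditioners are random, are correlated with the gradient, and can be arbitrarily small. The proof in \cite{malt} carries them through the descent inequality and then bounds the preconditioned gradient from below by expanding the whole gradient history. We give a proof that avoids both steps. The contributions are the following.
\begin{itemize}
\item We control both moving averages of MALT with a single one-step recursion (Lemma~\ref{lem}). Neither average is expanded over past gradients.
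\item We remove the preconditioners at the outset with one pathwise inequality. Together with the recursion, this proves Theorem~1 of \cite{malt}, using only the triangle and Cauchy--Schwarz inequalities and the usual descent inequality.
\item We obtain, with no further argument, a better dependence on the dimension and on the damping constant.
\end{itemize}

\section{Related Work}

\noindent\textbf{Normalized momentum and Muon.}
Cutkosky and Mehta \cite{cm} analyze normalized SGD by pairing a descent inequality with a bound on the momentum error. Shen et al.\ \cite{shen} follow this plan for Muon, and so do we. One-step mean-square recursions for a momentum error are also standard; see, for example, \cite{storm}. Zhang and Lin \cite{zl} describe the NorMuon direction by its size and its alignment with the momentum. Our first step is of the same kind, except that their alignment coefficient is a constant, while ours is random and has no positive deterministic lower bound.

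\medskip
\noindent\textbf{Random denominators.}
Separating a gradient from an adaptive denominator by H\"older's inequality is a device from the AdaGrad analysis of Ward, Wu and Bottou \cite{ward}. In their analysis of NAMO, Zhang, Liu and Schaeffer \cite{namo} bound the expected root second moment by the expected gradient norm plus an additive term, and then apply Cauchy--Schwarz. They write the two moments as weighted sums over the past and estimate them separately.

\medskip
\noindent\textbf{Most relevant work.}
The theorem is due to Wu et al.\ \cite{malt}, and theirs is the only earlier proof we know. We keep their bounds on the extreme entries of the preconditioners and their use of Cauchy--Schwarz, which produces the stationarity measure. What we add is the observation that the second moment, measured as in \eqref{errors} below, obeys the same recursion as the momentum error.

\section{Diagonally Preconditioned Muon}

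\subsection{The Update}
The goal is to minimize $f:\R^{m\times n}\to\R$, where $m\ge n$ after transposing if necessary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $a_+=\max\{a,0\}$. If $X=P\Sigma V^\top$ is a reduced singular value decomposition, then $\Orth(X)=PV^\top$, with $\Orth(0)=0$. For $X\ne0$ of any rank,
\begin{equation}\label{orth}
1\le\|\Orth(X)\|\le\sqrt n,\qquad \langle X,\Orth(X)\rangle=\operatorname{tr}\Sigma\ge\|X\|.
\end{equation}
Algorithm~\ref{alg} recalls MALT. Powers of vectors are taken entrywise.

\begin{algorithm}[ht]
\caption{MALT \cite{malt}}\label{alg}
\begin{algorithmic}[1]
\Require $W_0\in\R^{m\times n}$, $\eta>0$, $\mu_1,\mu_2\in[0,1)$, batch size $B$, damping $\epsilon>0$
\State $M_0\gets0$, \ $l_0\gets0$, \ $r_0\gets0$
\For{$t=1,\dots,T$}
\State $G_t\gets\frac1B\sum_{i=1}^B\nabla f(W_{t-1};\xi_{t,i})$, with fresh independent samples $\xi_{t,i}$
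\State $M_t\gets\mu_1M_{t-1}+(1-\mu_1)G_t$
\State $l_t\gets\mu_2l_{t-1}+(1-\mu_2)\diag(G_tG_t^\top)$, \ $r_t\gets\mu_2r_{t-1}+(1-\mu_2)\diag(G_t^\top G_t)$
\State $L_t\gets\Diag((l_t+\epsilon)^{-1/8})$, \ $R_t\gets\Diag((r_t+\epsilon)^{-1/8})$
\State $O_t\gets\Orth(L_tM_tR_t)$, \ $D_t\gets L_tO_tR_t$
\State $U_t\gets\frac{\|O_t\|}{\|D_t\|+\epsilon}D_t$, \ $W_t\gets W_{t-1}-\eta U_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Two Tracking Errors}
Put $g_t=\nabla f(W_{t-1})$ for $t\ge1$, and $g_0=g_1$. The entries of $l_t$ and those of $r_t$ have the same sum. Its square root $v_t$ satisfies
\begin{equation}\label{v}
v_t^2=\mu_2v_{t-1}^2+(1-\mu_2)\|G_t\|^2,\qquad v_0=0.
\end{equation}
We regard $M_t$ as an estimate of $g_t$, and $v_t$ as an estimate of $\|g_t\|$. In the second case only an overestimate harms the analysis, because it shrinks the preconditioners. The relevant errors are therefore
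\begin{equation}\label{errors}
e_t=\|M_t-g_t\|,\qquad u_t=(v_t-\|g_t\|)_+ .
\end{equation}
In one iteration, each error grows by at most the change in the gradient, is then contracted, and receives fresh noise in mean square. The contraction factor is $\mu_1$ for $e_t$ and $\sqrt{\mu_2}$ for $u_t$.

\subsection{Relation to the Existing Proof}
The argument differs from Appendix~A of \cite{malt} in three ways.
\begin{enumerate}
\item The central estimate there is a thirteen-line chain bounding $\E\|L_tg_tR_t\|$ from below. It uses bias-corrected weights, two nested Minkowski inequalities over the history, and the series $\sum_k k^2\mu_2^k$. Here the history is handled by one triangle inequality in $\R^2$, followed by Lemma~\ref{lem}.
\item The momentum error there needs its own lemma, with an auxiliary noiseless momentum and an estimate taken from \cite{shen}. Here it is another instance of Lemma~\ref{lem}.
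\item The descent inequality there is rewritten in the preconditioned space through nuclear norms. Here it is summed as it stands. Staying in the original space also avoids a loss of order $\epsilon^{-5/4}\sqrt n$ on the momentum error.
\end{enumerate}

\section{Convergence Analysis of MALT}\label{sec:conv}

We work under three assumptions.

\begin{assumption}[Lower boundedness]\label{a1}
$f^\star:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{a2}
$\nabla f$ is $L$-Lipschitz, with $L>0$. In particular, for all $W,W'$,
\begin{equation}\label{upper}
f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\tfrac L2\|W'-W\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Bounded variance]\label{a3}
For every $W$, we have $\E\nabla f(W;\xi)=\nabla f(W)$ and $\E\|\nabla f(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.
\end{assumption}

These are the hypotheses used in \cite{malt}. Under the heading of $L$-smoothness that paper displays only \eqref{upper}, but its proof uses the Lipschitz bound, both in step (g) and in its Lemma~1. This reading cannot be avoided: Appendix~\ref{app:example} shows that the theorem is false under \eqref{upper} alone.

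Let $\Delta_{0,1}=f(W_0)-f^\star$ and $\Delta_{0,2}=\|\nabla f(W_0)\|$. The formulas below presuppose $\Delta_{0,1}>0$, and for $\sigma=0$ they are read as giving $\mu_1=0$. The stationarity measure of \cite{malt} is
\[
\Psi_t=\min\Big\{x_t,\frac{x_t^2}{K}\Big\},\qquad
x_t=\E\big[\|\nabla f(W_{t-1})\|^{1/2}\big],\qquad
K=1+2n^{1/4}\sqrt{\frac{\eta L}{1-\mu_2}}+\frac{\sqrt\sigma}{B^{1/4}}.
\]

\begin{theorem}[{\cite[Theorem 1]{malt}}]\label{thm}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\epsilon\in(0,1)$ and $\mu_2\in[0,1)$, and run Algorithm~\ref{alg} with
\begin{equation}\label{params}
\eta=\frac{\epsilon^{5/8}}{n^{3/4}}\sqrt{\frac{2\Delta_{0,1}(1-\mu_1)}{5LT}},\qquad
1-\mu_1=\min\Big\{\epsilon^{5/8}\sqrt{\frac{5LB\Delta_{0,1}}{2Tn^{1/2}\sigma^2}},\,1\Big\}.
\end{equation}
Then
\begin{equation}\label{main}
\begin{aligned}
\min_{1\le t\le T}\Psi_t\le{}&16\,\epsilon^{-19/16}n^{7/8}\Big(\frac{L\Delta_{0,1}\sigma^2}{TB}\Big)^{1/4}
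+8\,\epsilon^{-17/8}n^{5/4}\frac{\Delta_{0,2}\,\sigma}{\sqrt{TLB\Delta_{0,1}}}\\
&+31\,\epsilon^{-7/8}n^{3/4}\sqrt{\frac{L\Delta_{0,1}}T}+\frac{8\,\epsilon^{-3/2}n\,\Delta_{0,2}}{T}.
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It does reach the stated constant $16$, whereas substituting \eqref{params} into the intermediate bound of \cite{malt} gives $16(5/2)^{1/4}\approx20.1$.

The proof also covers a family of parameter choices \eqref{family}, indexed by $\lambda\ge1$, of which \eqref{params} is the member $\lambda=\epsilon^{-5/8}n^{1/4}$. By \eqref{final}, taking $\lambda=1$ instead replaces the leading factor $\epsilon^{-19/16}n^{7/8}$ by $\epsilon^{-1/4}n^{1/2}$. For small $\delta$, the number of iterations sufficient for $\min_t\Psi_t\le\delta$ then falls from $\mathcal O(\epsilon^{-19/4}n^{7/2}L\Delta_{0,1}\sigma^2B^{-1}\delta^{-4})$ to $\mathcal O(\epsilon^{-1}n^{2}L\Delta_{0,1}\sigma^2B^{-1}\delta^{-4})$.

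\section{Conclusion}
The convergence theorem for MALT follows from one alignment inequality and one scalar recursion. The recursion governs both the momentum and the root second moment, so the random preconditioners need no analysis of their own over the gradient history. As in \cite{malt}, the guarantee concerns exact orthogonalization and a measure that is weaker than the expected gradient norm.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:proof}

Write $\alpha=1-\mu_1$, $s=\sigma/\sqrt B$ and $h=L\eta\sqrt n$. Since $\|U_t\|\le\|O_t\|\le\sqrt n$, we have $\|g_t-g_{t-1}\|\le h$. Given the past, $G_t-g_t$ has mean zero and second moment at most $s^2$. In particular, all expectations below are finite.

\medskip
\noindent\textbf{Step 1: Alignment.}
The diagonal entries of $L_t$ and $R_t$ lie between $(v_t^2+1)^{-1/8}$ and $\epsilon^{-1/8}$. If $M_t\neq0$, then \eqref{orth} gives $\|D_t\|+\epsilon\le2\epsilon^{-1/4}\|O_t\|$ and $\langle M_t,D_t\rangle=\langle L_tM_tR_t,O_t\rangle\ge\|L_tM_tR_t\|$. Hence
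\begin{equation}\label{align}
2\epsilon^{-1/4}\langle M_t,U_t\rangle\ge\|L_tM_tR_t\|\ge\frac{\|M_t\|}{1+\sqrt{v_t}},
\end{equation}
which also holds if $M_t=0$.

\medskip
\noindent\textbf{Step 2: Tracking.}
The errors \eqref{errors} satisfy
\begin{align}
\E e_t^2&\le\mu_1^2\,\E(e_{t-1}+h)^2+(1-\mu_1^2)\,\alpha s^2, & e_0&=\Delta_{0,2},\label{rece}\\
\E u_t^2&\le\mu_2\,\E(u_{t-1}+h)^2+(1-\mu_2)\,s^2, & u_0&=0.\label{recu}
\end{align}
For \eqref{rece}, take the squared norm of $M_t-g_t=\mu_1(M_{t-1}-g_t)+\alpha(G_t-g_t)$. The cross term has mean zero, and $\alpha\le1-\mu_1^2$. For \eqref{recu}, insert
\[
v_{t-1}\le\|g_t\|+(u_{t-1}+h),\qquad \|G_t\|\le\|g_t\|+\|G_t-g_t\|
\]
into \eqref{v}. The triangle inequality in $\R^2$, with weights $\mu_2$ and $1-\mu_2$, gives
\[
v_t\le\|g_t\|+\sqrt{\mu_2(u_{t-1}+h)^2+(1-\mu_2)\|G_t-g_t\|^2},
\]
and \eqref{recu} follows. Lemma~\ref{lem} below, with $(\theta,c)=(\mu_1,\sqrt\alpha\,s)$ and $(\theta,c)=(\sqrt{\mu_2},s)$, now yields
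\begin{equation}\label{track}
\E e_t\le\sqrt\alpha\,s+\mu_1^t\Delta_{0,2}+\frac{\mu_1h}{\alpha},\qquad
\E u_t\le s+\frac{h}{1-\sqrt{\mu_2}}\le s+\frac{2h}{1-\mu_2}.
\end{equation}
Since $v_t\le\|g_t\|+u_t$, it follows that $\E(1+\sqrt{v_t})\le1+x_t+\sqrt{\E u_t}\le x_t+K$.

\medskip
\noindent\textbf{Step 3: Descent.}
Let $Q_t=2\epsilon^{-1/4}\langle M_t,U_t\rangle+e_t$. By \eqref{align}, $\|g_t\|\le\|M_t\|+e_t\le(1+\sqrt{v_t})Q_t$. Taking square roots and applying Cauchy--Schwarz gives $x_t^2\le(x_t+K)\,\E Q_t$. As $\langle M_t,U_t\rangle\le\langle g_t,U_t\rangle+\sqrt n\,e_t$, we obtain
\[
\Psi_t\le\frac{2x_t^2}{x_t+K}\le2\,\E Q_t\le\epsilon^{-1/4}\big(4\,\E\langle g_t,U_t\rangle+6\sqrt n\,\E e_t\big).
\]
Summing \eqref{upper} along the iterates gives $\frac1T\sum_{t=1}^T\langle g_t,U_t\rangle\le\frac{\Delta_{0,1}}{\eta T}+\frac{Ln\eta}2$. Together with \eqref{track} and $2+6\mu_1/\alpha\le6/\alpha$, this shows that, for any $\eta>0$ and $\mu_1\in[0,1)$,
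\begin{equation}\label{general}
\frac1T\sum_{t=1}^T\Psi_t\le\epsilon^{-1/4}\sqrt n\,\Big(\frac{4\Delta_{0,1}}{\sqrt n\,\eta T}+\frac{6L\sqrt n\,\eta}{\alpha}+6\sqrt\alpha\,s+\frac{6\Delta_{0,2}}{\alpha T}\Big).
\end{equation}

\medskip
\noindent\textbf{Step 4: Substitution.}
With $q=\sqrt{L\Delta_{0,1}/T}$, $\kappa=\sqrt{5/2}$ and $\lambda=\epsilon^{-5/8}n^{1/4}$, the choice \eqref{params} reads
\begin{equation}\label{family}
\eta=\frac{q\sqrt\alpha}{\kappa\lambda L\sqrt n},\qquad \alpha=\min\Big\{\frac{\kappa q}{\lambda s},1\Big\}.
\end{equation}
For any $\lambda\ge1$, the first two terms in the bracket of \eqref{general} sum to $(4\kappa\lambda+\frac6{\kappa\lambda})q/\sqrt\alpha\le6.4\,\kappa\lambda q/\sqrt\alpha$. Moreover,
\[
\frac1{\sqrt\alpha}\le1+\sqrt{\frac{\lambda s}{\kappa q}},\qquad
\sqrt\alpha\,s\le\sqrt{\kappa qs},\qquad
\frac1\alpha\le1+\frac{\lambda s}{\kappa q}.
\]
Since $12.4\sqrt\kappa<16$, $6/\kappa<4$ and $6.4\,\kappa<11$, we conclude that
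\begin{equation}\label{final}
\frac1T\sum_{t=1}^T\Psi_t\le\epsilon^{-1/4}\sqrt n\,\Big(16\lambda^{3/2}\sqrt{qs}+4\lambda\frac{\Delta_{0,2}\,s}{qT}+11\lambda q+\frac{6\Delta_{0,2}}T\Big).
\end{equation}
For $\lambda=\epsilon^{-5/8}n^{1/4}$, the four coefficients are $16\epsilon^{-19/16}n^{7/8}$, $4\epsilon^{-7/8}n^{3/4}$, $11\epsilon^{-7/8}n^{3/4}$ and $6\epsilon^{-1/4}n^{1/2}$. Each is at most its counterpart in \eqref{main}. \qed

\begin{lemma}\label{lem}
Let $\theta\in[0,1)$ and $c,h\ge0$. Let $z_0,z_1,\dots$ be nonnegative random variables, with $z_0$ deterministic, such that $\E z_t^2\le\theta^2\,\E(z_{t-1}+h)^2+(1-\theta^2)c^2$ for $t\ge1$. Then, for $t\ge1$,
\[
\E z_t\le\sqrt{\E z_t^2}\le c+\theta^tz_0+\frac{\theta h}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Set $b_0=z_0$ and $b_t=\theta(b_{t-1}+h)$, so that $b_t\le\theta^tz_0+\theta h/(1-\theta)$. The bound $\sqrt{\E z_t^2}\le c+b_t$ holds at $t=0$. If it holds at $t-1$, the triangle inequality in $L^2$ gives
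\[
\E z_t^2\le(\theta c+b_t)^2+(1-\theta^2)c^2=c^2+2\theta cb_t+b_t^2\le(c+b_t)^2.\qedhere
\]
\end{proof}

\section{The Smoothness Assumption}\label{app:example}

This appendix plays no part in the proof above. It justifies the reading of Assumption~\ref{a2} in Section~\ref{sec:conv}. The example is in the spirit of the cyclic examples for heavy ball \cite{lrp,gtd} and Adam \cite{reddi}.

\begin{proposition}
If Assumption~\ref{a2} is weakened to differentiability and \eqref{upper}, then for every sufficiently large $T$ there is an instance on which \eqref{main} fails.
\end{proposition}

\begin{proof}
Take $m=3$, $n=B=1$, $\epsilon=\frac12$, $\mu_2=0$, $L=7$, $\sigma=400$ and $\Delta_{0,1}=1$. Then \eqref{params} gives $\alpha=1-\mu_1=\Theta(T^{-1/2})$ and $\eta=\Theta(T^{-3/4})$. Throughout, $T$ is large and limits are as $T\to\infty$. The direction is $U_t=U(M_t,G_t)$, where $U(M,G)$ has norm at most one and is a positive multiple of the vector with entries $M_i(G_i^2+\frac12)^{-1/4}$. The map $U$ commutes with the shift $\Pi(a_1,a_2,a_3)=(a_3,a_1,a_2)$.

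\emph{The trajectory.} Let $\one=(1,1,1)$ and $\gamma=(2,-1,-1)+100\alpha\one$, so that $6\le\|\gamma\|^2\le7$. Let $N$ solve $N=\mu_1\Pi^{-1}N+\gamma$. Its component along $\one$ is $100\cdot\one$. On $\one^\perp$ the map $I-\Pi^{-1}$ is invertible and sends $(1,-1,0)$ to $(2,-1,-1)$. Hence $N\to(101,99,100)$ and $N':=\Pi^{-1}N\to(99,100,101)$.

Put $p=U(\alpha N,\gamma)$ and $p'=U(\alpha N',N')$, and let $\bar p$ be the mean of the entries of $p$. The direction of $p$ tends to that of $(101\cdot3^{-1/4},99,100)$, so $0<p_1<\bar p<p_2$. Also $0<p_1'<p_2'<p_3'$. The vector $w=\eta(0,\,p_2-\bar p,\,\bar p-p_1)$ satisfies
\begin{equation}\label{cycle}
w-\eta p=\Pi w-\eta\bar p\,\one .
\end{equation}
Define $y_0=w+\eta p'$ and $y_t=\Pi^{t-1}w-(t-1)\eta\bar p\,\one$ for $1\le t\le T$. These points are distinct, because their coordinate sums strictly decrease. In both $w$ and $y_0$, the first coordinate is strictly the smallest.

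\emph{The loss.} The function $F(a)=3\min_ia_i-(1-100\alpha)\langle\one,a\rangle$ is concave, $\sqrt7$-Lipschitz and unbounded below. It is linear near each $y_t$, with $\nabla F(y_0)=\gamma$ and $\nabla F(y_t)=\Pi^{t-1}\gamma$ for $t\ge1$. Also $\max_t|F(y_t)|=\mathcal O(\eta+\alpha\eta T)\to0$. Convolving $F$ with a smooth symmetric density of sufficiently small support makes it smooth and preserves all these properties. We do so, and set
\[
f=\phi(F-F(y_0)),\qquad \phi(0)=0,\qquad \phi'(b)=\min\{1,(b+\tfrac32)_+\}.
\]
Then $f(y_0)=0$, $f^\star=-1$, and $\nabla f(y_t)=\nabla F(y_t)$ for all $t$. To check \eqref{upper}, let $b=F(W)-F(y_0)$ and $d=\langle\nabla F(W),W'-W\rangle$. Since $F$ is concave and $\phi$ is nondecreasing with $1$-Lipschitz derivative,
\[
f(W')\le\phi(b+d)\le\phi(b)+\phi'(b)d+\tfrac12d^2,\qquad d^2\le7\|W'-W\|^2.
\]

\emph{The noise.} Let $z=N'-\gamma$, so that $\|z\|<200$, and fix $0<\rho<\min_{t\ge1}\|y_t-y_0\|$. For a uniform random sign $\xi$, put
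\[
f(W;\xi)=f(W)+\xi\,\langle z,W-y_0\rangle\big(1-\|W-y_0\|^2/\rho^2\big)_+^2 .
\]
The gradient of the added term has mean zero and norm at most $2\|z\|\le\sigma$. It equals $\xi z$ at $y_0$ and vanishes at $y_1,\dots,y_T$.

Start at $W_0=y_0$. With probability $\frac12$ we have $G_1=N'$, so $M_1=\alpha\Pi^{-1}N$ and $W_1=y_1$. On this event, the equation for $N$ and \eqref{cycle} give, by induction, $M_t=\alpha\Pi^{t-2}N$ and $W_t=y_t$ for $1\le t\le T$. Thus $x_t\ge\frac12\|\gamma\|^{1/2}\ge\frac12$ for every $t\le T$. Since $K\to21$, we get $\min_t\Psi_t\ge1/88$, while the right-hand side of \eqref{main} is $\mathcal O(T^{-1/4})$.
\end{proof}

\end{document}
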